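# On Approximating Bounded-Cost Priority Tree Cover Below Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the priority tree cover problem (PTC), the edges of a rooted tree have priority demands and must be covered by vertical paths of sufficient priority supply. Chakrabarty, Grant and Könemann showed that PTC is APX-hard already for unit costs, and obtained a 2-approximation by cutting the tree into lines. We ask whether some of the factor lost by cutting can be recovered.

We give a randomized 1.9-approximation for unit costs. More generally, the ratio is $2-\frac{1}{10\Delta}$ when the costs lie in $[1,\Delta]$ for a constant $\Delta$. The same guarantees hold for covering points on a line by unions of two intervals. The algorithm solves pieces of the tree independently, and the analysis shows that the segments bought for some pieces make a constant fraction of the other purchases unnecessary.

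We also lower the bound on the integrality gap of the canonical LP for unit-cost PTC from 6 to 2.

## 1 Introduction

A path in a rooted tree $T=(V,E)$ is *vertical* if one of its endpoints is an ancestor of the other. We identify paths with their edge sets. The incidence matrix of edges and vertical paths is a network matrix, and hence totally unimodular [11]. Covering $E$ at minimum cost by given vertical paths is therefore easy, and the corresponding LP is integral. This paper concerns two hard extensions of that problem.

**Priority Tree Cover (PTC):** Each edge $e$ has a demand $\pi_e$. We are given a set $\mathcal S$ of *segments*, where segment $j$ has a vertical path $P_j$, a supply $s_j$ and a cost $c_j$. Segment $j$ *covers* $e$ if $e\in P_j$ and $s_j\ge\pi_e$. We seek a cheapest set of segments covering every edge.

**Double Path Cover (DPC):** There are no priorities, but each $j\in\mathcal S$ covers the union of two vertical paths. When $T$ is a line, this is the problem of covering points by *2-intervals*.

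We assume that instances are feasible, and write $\mathtt{opt}$ for the optimum cost.

Chakrabarty, Grant and Könemann [3] introduced PTC and solved it exactly on a line. For trees, they split $T$ into vertical paths in the best possible way and solve each path separately. They show that this pays for each optimal segment at most twice. The following example shows that the loss can occur.

**Example 1.** Let $e_1,\dots,e_n$ be a path descending from the root, with $\pi_{e_i}=i$. Attach leaf edges $f_1,\dots,f_n$ of demand 1 to its lower end. Segment $i$ extends from $e_i$ to $f_i$ and has supply $i$, so it covers exactly $e_i$ and $f_i$. Every edge also has a segment covering that edge alone. All costs are 1, and $\mathtt{opt}=n$. A partition into vertical paths keeps at most one pair $e_i,f_i$ together, so solving its paths separately can return $2n-1$ segments.

All $n$ optimal segments in this example cross $e_n$, although only one covers it. Cutting the tree there separates the two useful parts of almost every segment, and we then pay for both parts.

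Each segment bought for one piece of the tree does, however, also cover edges in another piece. The algorithm of [3] makes no use of this extra coverage. Can the pieces be solved so that the extra coverage is guaranteed to help? We show that they can, provided the costs are within a constant factor of one another. We do not settle the case of arbitrary costs.

### 1.1 Related work

Besides the 2-approximation, the paper [3] proves that unit-cost PTC is APX-hard and that its canonical LP has integrality gap at most 6. Chan, Grant, Könemann and Sharpe [4] used quasi-uniform sampling to obtain a constant integrality gap for arbitrary costs. Bansal, Krishnaswamy and Saha [2] studied capacities and priorities in general set systems. To our knowledge, 2 has remained the best approximation ratio for PTC, even with unit costs.

For DPC, splitting every set into its two paths gives a 2-approximation. Chekuri and Inamdar [5] give an $O(\log t)$-approximation for covering points by unions of $t$ intervals. We know of no earlier ratio below 2 for $t=2$.

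The closest techniques come from tree augmentation, where a link covers its whole tree path. Adjiashvili [1] beat the factor 2 for bounded costs by decomposing the tree into small pieces, and Fiorini et al. [7] improved the ratio. Grandoni, Kalaitzis and Zenklusen [8] sample a solution for each small piece independently from an LP, and then improve the union of the samples. We borrow this outline. Arbitrary costs were handled by Traub and Zenklusen [13], and by Cohen-Addad et al. [6] using a strong LP.

The decompositions in [1, 7, 8] rely on the fact that an edge crossed by much LP mass is cheap to cover. Example 1 shows that this fails for PTC. Neuwohner, Silina and Zlatin [9] face a similar obstacle in directed tree augmentation with bounded costs, and overcome it through a class of instances with integral LP. Our saving has a different source: a path can be covered jointly by overlapping paths from unrelated samples.

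### 1.2 Technical Contributions and Formal Statement of Results

Approximation ratios of randomized algorithms refer to the expected cost. Our algorithm always returns a feasible solution.

**Theorem 1.** *For every constant $\Delta\ge1$, PTC with costs in $[1,\Delta]$ has a randomized polynomial-time $\left(2-\frac1{10\Delta}\right)$-approximation algorithm. In particular, unit-cost PTC has a randomized $1.9$-approximation algorithm.*

We cut the tree into connected *blocks*, each of which can be covered by constantly many segments. Up to a small error, an optimal segment is needed in only two blocks. An LP then chooses a distribution over covers of each block. It requires any two blocks to agree on the distribution of the *whole set* of segments that they share.

The blocks sample their covers independently and are put in random order. For each pair of blocks, we buy the shared set proposed by the earlier one. The later block has usually sampled quite different segments, and buys those that it still needs. The main step, Lemma 5, shows that a constant fraction of them are not needed. This lemma concerns random partitions of a tree into colored paths and does not involve priorities. It therefore applies to DPC as well.

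**Theorem 2.** *The guarantees of Theorem 1 also hold for DPC, and hence for covering points by 2-intervals.*

The canonical LP for PTC is
$$\min\Big\{\sum_j c_jx_j \;:\; \sum_{j\text{ covers }e}x_j\ge1\ \ \forall e\in E,\quad x\ge0\Big\}.$$
Call the costs *monotone* if $s_i<s_j$ implies $c_i\le c_j$. Unit costs are monotone. The counting argument that begins the proof of Theorem 1 also improves the bound of 6 from [3].

**Theorem 3.** *The canonical LP for PTC with monotone costs has integrality gap at most $2$.*

## 2 Runs and Blocks

A *run* is a pair $(R,j)$, where $R$ is a nonempty vertical path and $j$ covers every edge of $R$. Its cost is $c_j$. In the language of [3], $R$ is part of a valley of $j$. A *run partition* of an edge set is a collection of runs whose paths partition that set.

There are polynomially many runs. By total unimodularity, we can efficiently cover $E$ by runs with minimum cost or minimum cardinality.

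**Observation 1.** *If $m$ vertical paths cover $E$, they can be shortened to at most $m$ vertical paths that partition $E$.*

*Proof.* Order the paths by increasing depth of their top edges, and give each edge to the first path containing it. Suppose $P$ receives $e$, and $g\in P$ lies below $e$. An earlier path containing $g$ would also contain $e$, so $P$ receives $g$. Thus each path receives a subpath, possibly empty. ∎

### 2.1 The integrality gap: Proof of Theorem 3

As in [3], we make the segments of highest supply responsible for each edge. For $N=1$ on a line, the next lemma is the familiar linear bound on the upper envelope of horizontal segments (see [12]).

**Lemma 1.** *Let $\mathcal M$ be a multiset of PTC segments covering each edge at least $N$ times. There is a multiset of at most $2|\mathcal M|$ runs containing each edge exactly $N$ times. If the costs are monotone, these runs cost at most $2c(\mathcal M)$ in total.*

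*Proof.* Order the members of $\mathcal M$ by supply, breaking ties by cost and then arbitrarily. "Higher" refers to this order. Let $W_e$ consist of the $N$ highest members whose paths contain $e$. All of them cover $e$. For each member $j$, take as runs the maximal subpaths of $P_j$ on whose edges $j\in W_e$. Each edge then lies in exactly $N$ runs.

Consider a run of $j$. If it ends at the bottom edge of $P_j$, charge it to $j$. Otherwise $P_j$ continues with an edge $g$ such that $j\notin W_g$, and we say that $j$ is *displaced at $g$*.

Fix an edge $g$ at which some member is displaced, and let $e$ be its parent edge. Let $X$ be the set of members of $W_e$ whose paths contain $g$. The displaced members are those of $X\setminus W_g$, and every member of $W_g$ is higher than each of them. A member of $W_g$ containing $e$ must therefore lie in $W_e$, and so in $X$. Hence every member of $W_g\setminus X$ has top edge $g$.

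Since $|W_g|=N\ge|X|$, we have $|W_g\setminus X|\ge|X\setminus W_g|$. Charge the runs ended by displacement at $g$ to distinct members of $W_g\setminus X$.

Each member is charged at most once at its bottom edge and at most once at its top edge. It is charged only for runs of members no higher than itself. Both claims follow. ∎

*Proof of Theorem 3.* Let $x$ be a rational optimal LP solution, and choose $N$ so that $Nx$ is integral. Apply Lemma 1 to the multiset with $Nx_j$ copies of each $j$. Giving every resulting run weight $1/N$ yields a fractional cover by runs of cost at most $2c^Tx$. By total unimodularity there is an integral cover by runs of no greater cost. Its segments form a PTC solution. ∎

### 2.2 Cutting the tree into blocks

Fix an optimal solution $S^*$ and let $k=|S^*|$. Lemma 1 with $N=1$ gives a run partition of $E$ with at most $2k$ runs, in which each edge belongs to the highest segment of $S^*$ containing it. We call this the *envelope partition*.

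A *block* is the edge set of a subtree with at least one edge. Its vertex closest to the root is denoted $\mathrm{top}(B)$. A vertical path meets a block in a subpath. Moreover, if $g\in B$ and the parent edge of $g$ is not in $B$, then the upper endpoint of $g$ is $\mathrm{top}(B)$. This gives the following.

**Observation 2.** *A vertical path that meets a block $B$, but whose top edge is not in $B$, contains the edge directly above $\mathrm{top}(B)$. A run partition has at most one such path for each $B$.*

**Lemma 2.** *For any positive integer $L$, we can efficiently partition $E$ into $q\le 2k/L+1$ blocks, each of which has a run partition with at most $2L$ runs.*

*Proof.* Compute a cover of $E$ by the fewest runs, and apply Observation 1. This gives a run partition with at most $2k$ runs. Mark the top edge of each.

While the remaining tree has at least $L$ marked edges, choose a deepest vertex $v$ with at least $L$ marked edges below it. Each branch at $v$, meaning a child edge and everything below it, has at most $L$ marks. Collect branches one at a time until they hold at least $L$ marks. Remove them as a block, which has at most $2L-1$ marks. Any edges left at the end form one last block with fewer than $L$ marks.

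The bound on $q$ follows. By Observation 2, each block meets at most $2L$ of the runs. ∎

The next lemma says that nearly every optimal segment serves at most two blocks. Its proof is related to the treatment of global segments in [3].

**Lemma 3.** *For any partition of $E$ into $q$ blocks, there are run partitions $\mathcal R_B$ of the blocks, using only segments of $S^*$, such that*

*a) $\sum_B|\mathcal R_B|\le 2k+q$, and*

*b) $\sum_{j\in S^*}\max\{n_j-2,0\}\le q$, where $n_j$ is the number of blocks $B$ for which $\mathcal R_B$ uses $j$.*

*Proof.* Intersect the runs of the envelope partition with the blocks. Observation 2 gives (a).

For (b), call $(j,B)$ a *through pair* if $\mathcal R_B$ uses $j$ and $B$ contains neither the top nor the bottom edge of $P_j$. Segment $j$ lies in at least $n_j-2$ through pairs. Map a through pair $(j,B)$ to the block $B'$ containing the first edge of $P_j$ after it leaves $B$.

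Then $B$ is the block containing the edge above $\mathrm{top}(B')$, and $P_j\cap B$ is the path from $\mathrm{top}(B)$ to $\mathrm{top}(B')$. So $B'$ determines both $B$ and $P_j\cap B$. Among segments of $S^*$ having the same intersection with $B$, only the highest can be used in $\mathcal R_B$. The map is therefore injective, and there are at most $q$ through pairs. ∎

## 3 The Approximation Algorithm

This section proves Theorems 1 and 2, apart from one lemma whose proof occupies Section 4. Set
$$L=\lceil4800\Delta\rceil,\qquad M=L^2,\qquad \theta=\tfrac{43}{96}.$$
The algorithm first tries all sets of fewer than $L$ segments, and at the end returns the cheapest feasible solution it has seen. We may thus assume $k\ge L$. Lemma 2 then gives $q\le3k/L\le k$ blocks.

### 3.1 A configuration LP

We want every segment to be shared by two parties, including segments that serve only one block. To this end, give each block a *twin* with no edges. Blocks and twins are together called *nodes*.

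A *configuration* $\omega$ of a node $a$ consists of:

- a set $S_b(\omega)\subseteq\mathcal S$ for each node $b\ne a$, with $\sum_b|S_b(\omega)|\le M$;
- a run partition of the edges of $a$, with $r(\omega)\le M$ runs;
- for each run $(R,j)$, a *sponsor*, which is a node $b\neq a$ with $j\in S_b(\omega)$.

One should read $S_b(\omega)$ as the set of segments that $a$ proposes to share with $b$. Let $\Omega_a$ be the set of configurations of $a$, and define
$$w(\omega)=\sum_b\sum_{j\in S_b(\omega)}\left(c_j-\tfrac12\right)+\theta\, r(\omega).$$
Our linear program (P) is
$$
\begin{aligned}
\mathtt{opt}_P:=\min\quad&\sum_a\sum_{\omega\in\Omega_a}w(\omega)\,z_{a,\omega}\\
\text{s.t.}\quad&\sum_{\omega\in\Omega_a}z_{a,\omega}=1&&\forall a,\\
&\sum_{\omega\in\Omega_a:\,S_b(\omega)=S}z_{a,\omega}=\sum_{\omega\in\Omega_b:\,S_a(\omega)=S}z_{b,\omega}&&\forall a\ne b,\ S\subseteq\mathcal S,\ |S|\le M,\\
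&z\ge0.
\end{aligned}
$$
We call the second family the *consistency constraints*. For an input of size $n$, the LP has size $n^{O(M)}$, which is polynomial for constant $\Delta$.

**Lemma 4.** $\mathtt{opt}_P\le 2\,\mathtt{opt}-k/10$.

*Proof.* We build an integral solution from the partitions of Lemma 3. Call a block *crowded* if $|\mathcal R_B|>M$. There are at most $(2k+q)/M\le 3k/L^2$ crowded blocks. In each of them, replace $\mathcal R_B$ by a run partition with at most $2L$ runs, as provided by Lemma 2. Every block now has at most $M$ runs, and there are still at most $2k+q$ runs in total.

A *contract* for $j$ between nodes $a$ and $b$ puts $j$ into the set $S_b$ of $a$ and the set $S_a$ of $b$. Create contracts as follows.

- If $j\in S^*$ is used in at least two uncrowded blocks, create a contract for $j$ between two of them.
- Whenever a block uses a segment for which it has no contract yet, create one between that block and its twin.

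Each block has exactly one contract for each segment that it uses. Let the other party sponsor the runs of that segment. A block has at most $M$ contracts, and its twin has no more. We obtain one configuration for each node, and these satisfy the consistency constraints.

A contract for $j$ contributes $2c_j-1\in[1,2\Delta]$ to the objective. Set aside one contract for each $j\in S^*$ that is used in an uncrowded block. These contribute at most $2\,\mathtt{opt}-k$. By Lemma 3(b), the number of other contracts is at most $q+2L\cdot3k/L^2\le9k/L$. Hence
$$
\mathtt{opt}_P\le2\,\mathtt{opt}-k+\frac{18\Delta k}{L}+\theta\Big(2k+\frac{3k}L\Big)\le2\,\mathtt{opt}-\frac{5k}{48}+\frac{20\Delta k}{L}.
$$
Finally, $20\Delta/L\le\frac1{240}$ and $\frac5{48}-\frac1{240}=\frac1{10}$. ∎

### 3.2 Rounding the LP

Let $z$ be an optimal solution of (P). For each node $a$, the vector $z_a$ is a distribution on $\Omega_a$.

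> **Rounding Algorithm**
>
> 1. For each node $a$, draw a configuration $\omega_a$ from $z_a$ and a time $t_a$ uniformly from $[0,1]$. All draws are independent.
> 2. For each pair of nodes with $t_a<t_b$, buy the segments in $S_b(\omega_a)$.
> 3. Call a run $(R,j)$ of a sampled configuration *exposed* if some edge of $R$ is uncovered after Step 2. Buy the segment of every exposed run.

The sampled runs partition $E$, so the output is feasible. To bound the number of exposed runs we use the following lemma.

**Lemma 5.** *Let $\mu$ be a distribution over partitions of the edges of a rooted tree into vertical paths, where each path has a color from a finite set. Let $r$ be the expected number of paths. For $t\in[0,1]$, perform the following experiment, with all choices independent.*

- *Draw $\omega$ from $\mu$, and draw $\omega^a$ from $\mu$ for each color $a$.*
- *Make each color active with probability $t$.*

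*Let $Z$ be the set of edges that have color $a$ in $\omega^a$ for some active $a$. Let $U(t)$ be the expected number of paths of $\omega$ not contained in $Z$. Then*
$$\int_0^1t\,U(t)\,dt\le\theta r.$$

The trivial bound $U(t)\le r$ would give $1/2$ in place of $\theta$, and would lead back to the factor 2.

**Lemma 6.** *For each block $B$, the expected number of exposed runs of $\omega_B$ is at most $\theta\,\mathbb E[r(\omega_B)]$.*

*Proof.* Condition on $t_B=t$, and call a node $a\neq B$ *active* if $t_a<t$. Nodes are active independently with probability $t$.

For the analysis only, we extend each proposal made to $B$ to a full configuration of $B$. For every $a\ne B$, draw $\omega^a$ from $z_B$ conditioned on
$$S_a(\omega^a)=S_B(\omega_a),$$
using fresh randomness. By the consistency constraints this is well defined, and the unconditional distribution of $\omega^a$ is $z_B$. The configurations $\omega^a$ are independent of one another, of $\omega_B$, and of the times.

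Color each run by its sponsor. We are now in the experiment of Lemma 5, with $\omega=\omega_B$ and with $\mu$ induced by $z_B$. If $a$ is active, Step 2 buys $S_B(\omega_a)=S_a(\omega^a)$, and these segments cover every run of color $a$ in $\omega^a$. Thus Step 2 covers $Z$.

Fix $\omega_B$ and one of its runs $(R,j)$, with sponsor $a$. If $a$ is inactive, Step 2 buys $j$ itself (ties between times have probability zero). So the run can be exposed only if $a$ is active and $R\not\subseteq Z$. Making $a$ active can only enlarge $Z$, and therefore
$$\Pr[a\text{ is active and }R\not\subseteq Z]\le t\,\Pr[R\not\subseteq Z].$$
Summing over the runs and averaging over $\omega_B$, the expected number of exposed runs given $t_B=t$ is at most $t\,U(t)$. Integrate over $t$ and apply Lemma 5. ∎

*Proof of Theorem 1.* Call a triple $(a,b,j)$ with $j\in S_b(\omega_a)$ an *item*. It is *forward* if $t_a<t_b$, and *backward* otherwise. Given the configurations, each item is forward with probability $1/2$.

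Step 2 pays at most $c_j$ for each forward item. A segment bought in Step 3 belongs to a backward item with at least one exposed run. Write its cost as $(c_j-1)+1$. Since all costs are at least 1, the total cost is at most
$$\sum_{\text{forward}}c_j+\sum_{\text{backward}}(c_j-1)+\#\{\text{exposed runs}\}.$$
An item contributes $c_j-\frac12$ to the first two sums in expectation. By Lemma 6, the expected total is at most $\sum_a\mathbb E[w(\omega_a)]=\mathtt{opt}_P$. Lemma 4 and $k\ge\mathtt{opt}/\Delta$ now give the theorem. ∎

### 3.3 Double path cover: Proof of Theorem 2

Define runs for DPC exactly as before. The proof of Theorem 1 used the structure of PTC only to obtain a run partition of $E$ with at most $2k$ runs, and to prove Lemma 3. We verify both for DPC.

Apply Observation 1 to the $2k$ paths of an optimal solution. This gives a run partition with at most two runs for each $j\in S^*$. By Observation 2, intersecting these runs with $q$ blocks creates at most $q$ additional runs, which is Lemma 3(a). A set $j$ used in $n_j$ blocks accounts for at least $n_j-2$ of the additional runs, which is Lemma 3(b). The rest of the proof is unchanged. ∎

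## 4 Overlaying Random Path Partitions

In this section we prove Lemma 5. We first describe where the saving comes from.

Suppose that $\mu$ is a randomly shifted partition of a long line into unit intervals, and that every color is rare. Then $Z$ resembles the union of a Poisson process of unit intervals of rate $t$. Almost no interval of $\omega$ appears in this process. Nevertheless, each is covered by two overlapping intervals with probability about $1-(1+t)\exp(-t)$.

In general, the paths of one color may be arbitrarily correlated, and the tree may branch. We handle the correlations by counting the ends of uncovered stretches, which involves only two adjacent edges at a time. We pay for the branching at the leaves.

*Proof of Lemma 5.* Fix $t\in[0,1]$.

**Step 1: Counting ends.** For a vertical path $R=(e_1,\dots,e_m)$,
$$
2\cdot\mathbf 1[R\not\subseteq Z]\le\mathbf 1[e_1\notin Z]+\mathbf 1[e_m\notin Z]+\sum_{i<m}\mathbf 1[\text{exactly one of }e_i,e_{i+1}\text{ is in }Z].
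$$
Indeed, the right side is twice the number of maximal subpaths of $R$ that avoid $Z$.

A *pair* $(e,g)$ will mean an edge $e$ and a child edge $g$ of $e$. Define
$$Q(e)=\Pr[e\notin Z],\qquad D(e,g)=\Pr[\text{exactly one of }e,g\text{ is in }Z].$$
Let $\alpha_g$ and $\beta_g$ be the probabilities under $\mu$ that $g$ is the top edge and the bottom edge of its path, respectively. Then $\sum_g(\alpha_g+\beta_g)=2r$. The edges of a pair $(e,g)$ lie in the same path with probability $1-\alpha_g$. Since $\omega$ is independent of $Z$,
$$
2U(t)\le\sum_g(\alpha_g+\beta_g)\,Q(g)+\sum_{(e,g)}(1-\alpha_g)\,D(e,g).\tag{1}
$$

**Step 2: Bounding $Q$ and $D$.** Let $p_a(e)$ be the probability under $\mu$ that $e$ has color $a$. The colors act independently and $\sum_ap_a(e)=1$, so
$$Q(e)=\prod_a(1-tp_a(e))\le\exp(-t).\tag{2}$$
Write $Q_{-b}(e)$ for this product with the factor of color $b$ omitted.

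Suppose that $g\in Z$ and $e\notin Z$. Then there is an active color $b$ such that, in $\omega^b$, edge $g$ has color $b$ and edge $e$ does not. In addition, no other color puts $e$ into $Z$. The case $e\in Z$, $g\notin Z$ is symmetric. Let $\rho$ and $\sigma$ be the colors of $e$ and $g$ in one sample from $\mu$. A union bound over $b$ gives
$$
D(e,g)\le t\;\mathbb E\Big[\mathbf 1[\rho\ne\sigma]\,\big(Q_{-\sigma}(e)+Q_{-\rho}(g)\big)\Big].\tag{3}
$$
If $\rho\ne\sigma$, then $g$ is a top edge. Hence $D(e,g)\le2t\alpha_g$, and
$$(1-\alpha_g)\,D(e,g)\le t/2.\tag{4}$$

**Step 3: Pairs without branching.** Call a pair $(e,g)$ *plain* if $g$ is the only child edge of $e$, and *branching* otherwise. For a plain pair, $\beta_e=\alpha_g$. Put
$$F(t)=1-\frac{t^2}4+\frac{t^4}{16}.$$

**Claim 1.** *For a plain pair $(e,g)$ with $\alpha=\alpha_g$,*
$$\alpha\big(Q(e)+Q(g)\big)+(1-\alpha)D(e,g)\le2\alpha F(t).$$

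*Proof.* Let $m_a$ be the probability that $e$ and $g$ lie in the same path and that this path has color $a$. Then $\sum_am_a=1-\alpha$, and $m_a\le\min\{p_a(e),p_a(g)\}$. For $0\le m\le p\le1$ we have
$$1-tp\le(1-tm)\big(1-t(p-m)\big)\le(1-tm)\exp(-t(p-m)).$$
Thus $Q(e)$ and $Q(g)$ are both at most $\exp(-t\alpha)\prod_a(1-tm_a)$. Also, $Q_{-b}(e)$ and $Q_{-b}(g)$ are at most $\prod_{a\ne b}(1-tm_a)$, and $1-\alpha\le\exp(-t\alpha)$.

By (3), the left side of the claim is therefore at most $2\,\mathbb E\big[\mathbf 1[g\text{ is a top edge}]\cdot H(\rho,\sigma)\big]$, where
$$
H(\rho,\sigma)=\exp(-t\alpha)\bigg(\prod_a(1-tm_a)+\mathbf 1[\rho\ne\sigma]\,\frac t2\Big(\prod_{a\ne\sigma}(1-tm_a)+\prod_{a\ne\rho}(1-tm_a)\Big)\bigg).
$$
It suffices to show that $H(\rho,\sigma)\le F(t)$ for all colors $\rho,\sigma$.

If $\rho=\sigma$, then $H\le\exp(-t)\le1-t/2\le F(t)$.

If $\rho\ne\sigma$, let $\lambda=t(1-m_\rho-m_\sigma)\ge0$. Then
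$$\exp(-t\alpha)\prod_{a\ne\rho,\sigma}(1-tm_a)\le\exp(-\lambda),$$
and so
$$
\begin{aligned}
H&\le\exp(-\lambda)\Big((1-tm_\rho)(1-tm_\sigma)+\tfrac t2\,(2-tm_\rho-tm_\sigma)\Big)\\
&=\exp(-\lambda)\Big(\big(1-tm_\rho+\tfrac t2\big)\big(1-tm_\sigma+\tfrac t2\big)-\tfrac{t^2}4\Big)\\
&\le\exp(-\lambda)\Big(\big(1+\tfrac\lambda2\big)^2-\tfrac{t^2}4\Big).
\end{aligned}
$$
The last step is the AM–GM inequality.

Let $h=1-\exp(-\lambda)$. Comparing power series shows that
$$(2+\lambda)^2\le3\exp(\lambda)+2-\exp(-\lambda),$$
because the two sides agree up to degree 2 and all further coefficients on the right are positive. Dividing by $4\exp(\lambda)$ gives $\exp(-\lambda)(1+\lambda/2)^2\le1-h^2/4$. Consequently,
$$
H\le1-\frac{h^2}4-\frac{(1-h)t^2}4=F(t)-\frac14\Big(h-\frac{t^2}2\Big)^2\le F(t).\qquad∎
$$

**Step 4: Paying for the branching pairs.** Let $A=\sum2\alpha_g$, where the sum is over plain pairs $(e,g)$. Claim 1 accounts for the $D$-terms of the plain pairs in (1), and for $Q$-terms of total coefficient $A$. The remaining $Q$-terms have total coefficient $2r-A$.

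**Claim 2.** *There are at most $2r-A$ branching pairs.*

*Proof.* Let $d_v$ be the number of children of $v$, and let $V_2$ be the set of non-root vertices with $d_v\ge2$. The number of branching pairs is $\sum_{v\in V_2}d_v$.

At most one path continues through a vertex $v\in V_2$, so its child edges satisfy $\sum_g\alpha_g\ge d_v-1$. Every leaf edge $e$ has $\beta_e=1$, and there are at least $\sum_{v\in V_2}(d_v-1)$ leaves. None of these coefficients is counted in $A$. Hence
$$2r-A\ge2\sum_{v\in V_2}(d_v-1)\ge\sum_{v\in V_2}d_v.\qquad∎$$

We now bound (1), using Claim 1 for the plain pairs, (2) for the remaining $Q$-terms, and (4) with Claim 2 for the branching pairs. This gives
$$2U(t)\le A\,F(t)+(2r-A)\Big(\exp(-t)+\frac t2\Big).$$
The quantity $A$ does not depend on $t$, and
$$
\int_0^1t\,F(t)\,dt=\frac12-\frac1{16}+\frac1{96}=\theta,
$$
$$
\int_0^1t\Big(\exp(-t)+\frac t2\Big)dt=\frac76-2\exp(-1)<0.431<\theta.
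$$
Therefore $2\int_0^1t\,U(t)\,dt\le2r\theta$, which proves Lemma 5. ∎

## 5 Concluding Remarks

We have shown that the factor 2 for priority tree cover can be beaten whenever the cost ratio is bounded. This includes the unit-cost instances for which the problem was proved APX-hard.

The question remains open for arbitrary costs. We use the bound $\Delta$ in two places. Lemma 4 controls the number of exceptional contracts rather than their cost, and the rounding analysis credits only the minimum cost for each purchase avoided. A weighted version of Lemma 5 would be a first step toward a ratio independent of $\Delta$.

Our rounding also depends on consistency between whole sets of segments, which the canonical LP does not provide. We do not know whether the bound of 2 in Theorem 3 is tight.
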